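\documentclass{amsart}
\usepackage[T1]{fontenc}
\usepackage{amssymb,mathtools}
\usepackage[colorlinks=true]{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Disc}{\mathbb{D}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\BN}{\mathcal{B}_N}
\newcommand{\VN}{\mathcal{V}_N}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\mathop{}\!\mathrm{d}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Ent}{Ent}

\begin{document}

\title[The volume of low-discrepancy configurations]{The volume of low-discrepancy configurations and the logarithm in Beck's bound}
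\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $\Omega$ be a compact, connected two-point homogeneous space of real dimension $D\ge2$, and let $\BN=(N^{1-1/D}\log N)^{1/2}$ be Beck's upper bound for the discrepancy of $N$ points with respect to metric balls. We prove that the configurations with discrepancy at most $\eps\BN$ fill a fraction at most $(C\eps)^{2DN}$ of $\Omega^N$. Hence no point process whose entropy relative to independent uniform points is $O(N)$ has expected discrepancy $o(\BN)$. This class contains all determinantal projection processes with intensity $O(N)$. In particular, the spherical and projective ensembles have discrepancy of exact order $\BN$, which is optimal in the class. For thresholds $\Delta$ with $\Delta/\BN\to\infty$ and $\Delta/\sqrt N\to0$, we find the asymptotics of the logarithm of the corresponding fraction, with an explicit constant. We do not determine the minimal discrepancy over all configurations.
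\end{abstract}

\maketitle

\section{Introduction and main results}

\subsection{Discrepancy}

Throughout, $\Omega$ is a compact, connected two-point homogeneous space of real dimension $D\ge2$. Thus $\Omega$ is one of $\mathbb S^d$, $\mathbb{RP}^d$, $\mathbb{CP}^d$, $\mathbb{HP}^d$ and $\mathbb{OP}^2$. We scale the distance so that the diameter is $\pi$, and the measure so that $\vol(\Omega)=1$. The \emph{discrepancy} of $x_1,\dots,x_N\in\Omega$ is
\[
\Disc(x_1,\dots,x_N)=\sup_{B}\bigl|\#\{j:x_j\in B\}-N\vol(B)\bigr|,
\]
where $B=B(z,r)$ runs over all metric balls. For $N\ge2$,
\begin{equation}\label{eq:beck}
c\,(N^{1-1/D})^{1/2}\le\inf_{\Omega^N}\Disc\le C\BN,\qquad \BN\coloneqq(N^{1-1/D}\log N)^{1/2}.
\end{equation}
On spheres both inequalities are due to Beck \cite[Theorems 24C and 24D]{BeckChen}. For the other spaces, see Skriganov \cite[Theorem 2.2]{Skriganov} and Brandolini, Chen, Colzani, Gigante and Travaglini \cite[Section 8]{BCCGT}.

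The upper bound comes from jittered sampling, which places one uniform point in each cell of an equal-measure partition. Repulsive random points have been studied as an alternative. Alishahi and Zamani \cite{AZ} obtained $O(\BN)$ for the spherical ensemble. Beltr\'an, Marzo and Ortega-Cerd\`a \cite{BMO} obtained $O(\BN\sqrt{\log N})$ for the harmonic ensemble on spheres. Beltr\'an, Etayo, Gigante, L\'opez-G\'omez and Matzke \cite{BEGLM} extended the latter bound to every $\Omega$, and proved $O(\BN)$ for the projective ensemble on $\mathbb{CP}^d$. They point out that the same logarithm recurs throughout the probabilistic constructions, and that it is unknown whether it can be removed.

Variance computations cannot decide this, even for a given process: jittered sampling and the projective ensemble have $L^2$ discrepancy of order $(N^{1-1/D})^{1/2}$ \cite{BCCGT,BGM}. The closest lower bound that we know is due to Doerr \cite{Doerr}. He showed that the logarithm is present for the jittered cubic grid with respect to anchored boxes, using the product structure of that model.

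In this paper we treat random constructions all at once, by estimating
\[
\VN(\Delta)\coloneqq\vol^{\otimes N}\{x\in\Omega^N:\Disc(x)\le\Delta\}.
\]
It turns out that Beck's bound, logarithm included, is the critical scale of this volume. The quantity $N^{-1}\log\VN(\Delta)$ tends to $0$ if $\Delta/\BN\to\infty$, and to $-\infty$ if $\Delta/\BN\to0$.

\subsection{Point processes and their entropy}

Let $\mathcal X$ be a point process with $N$ points, listed in uniformly random order. If the resulting vector has a density $f$ on $\Omega^N$, we put
\[
\mathcal H(\mathcal X)=\int_{\Omega^N}f\log f,
\]
and otherwise $\mathcal H(\mathcal X)=\infty$. This is the entropy of $\mathcal X$ relative to independent uniform points. We write $\Ent(\cdot\mid\cdot)$ for relative entropy in general, and recall that
\begin{equation}\label{eq:DV}
\E_{P'}F\le\Ent(P'\mid P)+\log\E_Pe^F .
\end{equation}

A \emph{determinantal projection process} has density $f=\det(K(x_i,x_j))/N!$, where $K$ is the kernel of an orthogonal projection of rank $N$ in $L^2(\Omega,\mathbb C)$; see \cite[Chapter 4]{GAF}. Its intensity is $K(x,x)$. By Hadamard's inequality,
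\begin{equation}\label{eq:hadamard}
K(x,x)\le AN\ \text{ for all }x\quad\Longrightarrow\quad f\le\frac{(AN)^N}{N!}\le(eA)^N .
\end{equation}
We can take $A=1$ for every isometry-invariant process of this kind. Examples are the harmonic ensemble and the projective ensemble \cite{BE}, which for $d=1$ is the spherical ensemble. Jittered sampling, with cells of any shape, is also a determinantal projection process with $A=1$ \cite{BGKZ}.

\subsection{Main results}

We begin with the volume below Beck's bound.

\begin{theorem}\label{th:below}
There is a constant $C=C(\Omega)$ such that, for all $N\ge2$ and $\eps>0$,
\[
\VN(\eps\BN)\le(C\eps)^{2DN}.
\]
\end{theorem}

Remark \ref{rem:sharp} explains the exponent $2D$. Theorem \ref{th:below} gives a lower bound for an arbitrary point process in terms of its entropy alone.

\begin{corollary}\label{cor:entropy}
There is $c=c(\Omega)>0$ such that every point process $\mathcal X$ with $N\ge2$ points satisfies
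\[
\E\,\Disc\ge c\,\exp\Bigl(-\frac{\mathcal H(\mathcal X)}{2DN}\Bigr)\,\BN .
\]
\end{corollary}

When the density is at most exponential, the lower bound fails only with exponentially small probability. For instance, Theorem \ref{th:below} and \eqref{eq:hadamard} give the following.

\begin{corollary}\label{cor:dpp}
There is $c=c(\Omega)>0$ such that every determinantal projection process with $N\ge2$ points and intensity at most $AN$ satisfies
\[
\Disc\ge c\,A^{-1/(2D)}\BN
\]
with probability at least $1-e^{-N}$.
\end{corollary}

So even the best of $e^{N/2}$ samples retains the logarithm with high probability. Together with \cite[Corollary 1.7]{BEGLM}, this settles the order for the projective ensemble.

\begin{corollary}\label{cor:projective}
For every $M>0$ there are $c,C>0$ such that, for all large $N=\binom{d+L}{d}$, the projective ensemble on $\mathbb{CP}^d$ satisfies $c\BN\le\Disc\le C\BN$ with probability at least $1-N^{-M}$.
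\end{corollary}

Two standard processes that are not determinantal in general obey the same lower bound.

\begin{corollary}\label{cor:others}
On $\mathbb S^2$, consider either the logarithmic gas, with density proportional to $\prod_{i<j}|x_i-x_j|^{b}$ for a fixed $b>0$, or the stereographic images of the zeros of $\sum_{j=0}^N\binom Nj^{1/2}\xi_jz^j$, with independent standard complex Gaussians $\xi_j$. Then $\Disc\ge cN^{1/4}\sqrt{\log N}$ with probability at least $1-e^{-N}$, where $c>0$ does not depend on $N$.
\end{corollary}

Above Beck's bound we obtain an asymptotic equality. Let $\alpha=D/2-1$, and let $\beta=\alpha,-\frac12,0,1,3$ for $\mathbb S^d$, $\mathbb{RP}^d$, $\mathbb{CP}^d$, $\mathbb{HP}^d$, $\mathbb{OP}^2$ respectively. The derivative of $\vol(B(z,r))$ in $r$ is
\[
\omega(r)=\frac{\Gamma(\alpha+\beta+2)}{\Gamma(\alpha+1)\Gamma(\beta+1)}\Bigl(\sin\frac r2\Bigr)^{2\alpha+1}\Bigl(\cos\frac r2\Bigr)^{2\beta+1}.
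\]
Put
\[
\omega_*=\max_{[0,\pi]}\omega,\qquad
\gamma_\Omega=\frac{\Gamma(\beta+1)}{\Gamma(\alpha+\beta+2)\Gamma(\alpha+2)},\qquad
J=\frac{\pi/(D+1)}{\sin(\pi/(D+1))}.
\]

\begin{theorem}\label{th:above}
Suppose that $N\to\infty$, $\Delta/\BN\to\infty$ and $\Delta/\sqrt N\to0$. Then
\[
\log\VN(\Delta)\sim-\kappa_\Omega\Bigl(\frac N{\Delta^2}\log\frac N{\Delta^2}\Bigr)^{D},
\qquad
\kappa_\Omega=\frac{\gamma_\Omega J}{2}\Bigl(\frac{2\omega_*J}{\pi}\Bigr)^{D}.
\]
\end{theorem}

For example, $\kappa_{\mathbb S^2}=4\pi/(81\sqrt3)$. Letting $N\to\infty$ first, we obtain the small deviation constant of a multiparameter Gaussian field in the supremum norm.

\begin{corollary}\label{cor:bridge}
Let $W$ be white noise on $\Omega$, and take a continuous version of the Brownian bridge $W^0(B)=W(B)-W(\Omega)\vol(B)$ indexed by balls. As $\eps\to0$,
\[
\log\Prob\Bigl(\sup_B|W^0(B)|\le\eps\Bigr)\sim-\kappa_\Omega\bigl(\eps^{-2}\log\eps^{-2}\bigr)^D .
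\]
\end{corollary}

The analogue for anchored boxes is the small ball problem for the Brownian sheet, where the order of magnitude has been determined; see \cite{Tal94,BNU,Wengiel}.

The logarithm has the same source in both theorems. At resolution $\rho$ there are about $\rho^{-D-1}$ different balls, while a measure has only about $\rho^{-D}$ degrees of freedom. We test the discrepancy function against a positive random weight on the set of balls, and the surplus of balls makes the nonlinear part of the weight negligible.

Several ingredients have precedents. Riesz products entered discrepancy theory with Hal\'asz \cite{Halasz}. Tusn\'ady's problem on the combinatorial discrepancy of boxes was recently solved in \cite{Wei,Wengiel}, and Wengiel's argument, like ours, combines a nearly linear test function with an entropy estimate. Revealing the points one at a time is in the spirit of pinning and stochastic localization \cite{Montanari,Eldan}. The use of \v Sid\'ak's inequality to beat a union bound goes back to Gluskin \cite{Gluskin}.

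Section \ref{sec:tools} collects facts about balls. Section \ref{sec:general} shows that the points of a random configuration of low discrepancy can be predicted from one another. Theorem \ref{th:below} and its corollaries follow in Section \ref{sec:below}, and Theorem \ref{th:above} is proved in Section \ref{sec:above}.

\section{Harmonic analysis and geometry of metric balls}\label{sec:tools}

Constants $c,C>0$ may depend on $\Omega$ and on parameters that have been declared fixed. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of real $L^2(\Omega)$. For a finite signed measure $\nu$ we write $\nu(f)=\int f\dd\nu$ and $\|\nu\|_*=\sup_B|\nu(B)|$. We set
\[
s=\frac{D+1}{2}.
\]

We use the following standard facts; see \cite[Section 2]{ADGMS}. The Laplacian has eigenvalues $\lambda_\ell=\ell(\ell+\alpha+\beta+1)$, with eigenspaces $H_\ell$ of dimension $d_\ell=\gamma_\Omega D\ell^{D-1}(1+O(1/\ell))$. The reproducing kernel of $H_\ell$ is $Z_\ell(x,y)=d_\ell\varphi_\ell(\dist(x,y))$, where $\varphi_\ell(r)=P_\ell^{(\alpha,\beta)}(\cos r)/P_\ell^{(\alpha,\beta)}(1)$ satisfies $|\varphi_\ell|\le1$ and $(\omega\varphi_\ell')'=-\lambda_\ell\omega\varphi_\ell$. We put $\nu_\ell=\int Z_\ell(\cdot,y)\dd\nu(y)$.

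We have $\one_{B(z,r)}=\sum_\ell b_\ell(r)Z_\ell(z,\cdot)$ with $b_\ell(r)=\int_0^r\varphi_\ell\,\omega$. For $\ell\ge1$,
\[
b_\ell(r)=\frac{\omega(r)\sin r}{2\ell}\,\frac{P_{\ell-1}^{(\alpha+1,\beta+1)}(\cos r)}{P_\ell^{(\alpha,\beta)}(1)}.
\]
Hence \cite[Theorems 7.32.2 and 8.21.13]{Szego} give
\begin{gather}
|b_\ell(r)|\le C\ell^{-s}\omega(r)^{1/2}\qquad(0\le r\le\pi),\label{eq:bbound}\\
\ell\sqrt{d_\ell}\,b_\ell(r)=\sqrt{\frac{2\omega(r)}\pi}\Bigl(\sin\bigl(\ell r+\vartheta(r)\bigr)+O\Bigl(\frac1{\ell\sin r}\Bigr)\Bigr)\qquad(\ell\sin r\ge1),\label{eq:darboux}
\end{gather}
where $\vartheta$ is an affine function independent of $\ell$. By the differentiation formula \cite[(4.21.7)]{Szego}, on compact subsets of $(0,\pi)$ we also have
\begin{equation}\label{eq:derivatives}
|b_\ell^{(j)}(r)|\le C_j(1+\ell)^{j-s}\qquad(j,\ell\ge0).
\end{equation}

Fix a compact interval $I\subset(0,\pi)\setminus\{\pi/2\}$ of positive length, and let $[\,\cdot\,]_I$ denote the mean over $I$. Let $\eta$ be the law of $B(z,r)$ when $z\in\Omega$ and $r\in I$ are independent and uniform. Then $[b_\ell^2]_I\ge c(1+\ell)^{-2s}$, by \eqref{eq:darboux} for large $\ell$ and by analyticity for the others. Parseval's identity yields
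\begin{equation}\label{eq:sobolev}
\sum_{\ell\ge0}(1+\ell)^{-2s}\|\nu_\ell\|^2\le C\int\nu(B)^2\dd\eta(B)\le C\|\nu\|_*^2 .
\end{equation}

For $0<\rho\le1$ let $\Phi_\rho\nu(x)=\nu(B(x,\rho))/b_0(\rho)$. We identify functions with absolutely continuous measures. Thus $\Phi_\rho$ is a self-adjoint averaging operator, which acts on $H_\ell$ as multiplication by $m_\ell(\rho)=b_\ell(\rho)/b_0(\rho)$.

\begin{lemma}\label{lem:average}
For $0<\rho\le1$ and $\ell\ge0$,
\[
|m_\ell(\rho)|\le C(1+\rho\ell)^{-s},\qquad c\min(1,\rho\ell)^2\le1-m_\ell(\rho)\le C\min(1,\rho\ell)^2 .
\]
There is $c_0>0$ such that $m_\ell(\rho)\ge1/2$ if $\rho\ell\le c_0$. Moreover,
\[
\|\Phi_\rho\nu\|_*\le\|\nu\|_*,\qquad\rho^s\|\Phi_\rho\nu\|\le C\|\nu\|_* .
\]
\end{lemma}

\begin{proof}
The first bound follows from \eqref{eq:bbound} and $|m_\ell|\le1$. The differential equation gives $1-\varphi_\ell(t)=\lambda_\ell\int_0^tb_\ell/\omega$. Since $|b_\ell|\le b_0$ and $b_0(t)/\omega(t)\asymp t$ on $(0,1]$,
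\begin{equation}\label{eq:phi}
0\le1-\varphi_\ell(t)\le C(\ell t)^2\qquad(0\le t\le1).
\end{equation}
For $\ell t\le c_0$ we therefore have $\varphi_\ell(t)\ge1/2$, and then the same formula gives $1-\varphi_\ell(t)\ge c(\ell t)^2$. Averaging over a ball proves the claims on $m_\ell$ when $\rho\ell\le c_0$. If $\rho\ell$ exceeds a large constant, then $|m_\ell|\le1/2$. In the intermediate range, the concentric ball of radius $c_0/\ell$ contributes at least $c$ to the average of $1-\varphi_\ell\ge0$.

Any two points of $\Omega$ are exchanged by an isometry, so $\vol(B(x,\rho)\cap B(z,r))=\vol(B(z,\rho)\cap B(x,r))$. Thus $(\Phi_\rho\nu)(B(z,r))$ is the average of $\nu(B(z',r))$ over $z'\in B(z,\rho)$, which proves the bound on $\|\Phi_\rho\nu\|_*$. The last inequality follows from the first one and \eqref{eq:sobolev}.
\end{proof}

From now on $B=B(z,r)$ and $B'=B(z',r')$.

\begin{lemma}\label{lem:gram}
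Let $0<\rho\le1$ and $u_B=\sum_\ell e_\ell(r)Z_\ell(z,\cdot)$, where $|e_\ell(r)|\le C(1+\rho\ell)^{-s}$ on $I$. Then, for $r,r'\in I$,
\[
\iint\langle u_B,u_{B'}\rangle^2\dd z\dd z'\le C\rho^{-D}.
\]
\end{lemma}

\begin{proof}
The integral equals $\sum_\ell d_\ell e_\ell(r)^2e_\ell(r')^2$, and $4s>D$.
\end{proof}

The geometric input is that spheres of different radii have a thin intersection. Let $S_\rho(B)=\{y:|\dist(y,z)-r|\le\rho\}$.

\begin{lemma}\label{lem:shells}
For $\rho>0$ and distinct $r,r'\in I$,
\[
\vol\bigl(S_\rho(B)\cap S_\rho(B')\bigr)\le C\rho\Bigl(\frac\rho{|r-r'|}\Bigr)^{1/4}.
\]
\end{lemma}

\begin{proof}
We may assume that $\rho$ is small and $|r-r'|\ge2\rho$. Let $a=\dist(z,z')$, and let $y$ be uniform on the geodesic sphere with center $z$ and radius $t$, where $|t-r|\le\rho$. Then $\cos^2(\dist(y,z')/2)$ has the law of
\[
\Bigl(\cos\frac t2\cos\frac a2+w\sin\frac t2\sin\frac a2\Bigr)^2+q(1-w^2)\sin^2\frac t2\sin^2\frac a2 ,
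\]
where $w\in[-1,1]$ has density proportional to $(1-w^2)^{(D-3)/2}$ and $q\in[0,1]$ is independent of $w$. For $\mathbb S^d$ (with $q=1$) and $\mathbb{RP}^d$ (with $q=0$) this is the law of cosines. In the other cases it is Koornwinder's product formula \cite{Koornwinder}, because the identities $\E\varphi_\ell(\dist(y,z'))=\varphi_\ell(t)\varphi_\ell(a)$ determine the law of the distance.

Given $q$, the variable $\cos\dist(y,z')-\cos r'$ is thus a polynomial $P(w)$ of degree at most two, with $P(\pm1)=\cos(t\mp a)-\cos r'$. Put
\[
M=\max|P(\pm1)|=|\cos t\cos a-\cos r'|+\sin t\sin a .
\]
Since $\cos t$ and $\cos r'$ have the same sign,
\[
c|r-r'|\le\bigl||\cos t|-|\cos r'|\bigr|\le1-|\cos a|+M\le\sin a+M\le CM .
\]
By the Remez inequality, $\{w\in[-1,1]:|P(w)|\le\rho\}$ has length at most $C(\rho/M)^{1/2}$. The density of $w$ is at most $C(1-w^2)^{-1/2}$, so this set has probability at most $C(\rho/M)^{1/4}$. It remains to integrate over $t$.
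\end{proof}

We will also use \cite[Theorem 2.2]{BEGLM}. It provides a family $\mathcal A'$ of $O(N^{D+1})$ balls such that every ball lies between two members of $\mathcal A'$ whose radii differ by at most $1/N$. Consequently, if $\mu$ is a positive measure and $\bar\mu$ has a density between $0$ and $2N$, then
\begin{equation}\label{eq:bracket}
\|\mu-\bar\mu\|_*\le\max_{B\in\mathcal A'}|\mu(B)-\bar\mu(B)|+C .
\end{equation}

\section{A general approach to lower bounds for random configurations}\label{sec:general}

In this section $N$ is large, $\Lambda=\log N$, and $\Delta=\eps\BN$ with $\Lambda^{-1}\le\eps\le1$. We call a configuration \emph{sparse} if every ball of radius $N^{-1/D}$ contains at most $\Lambda^3$ of its points.

Let $n\le N$, fix $y\in\Omega^{N-n}$, and let $x=(x_1,\dots,x_n)$ be an exchangeable random vector such that, almost surely,
\begin{equation}\label{eq:hyp}
x\text{ is sparse}\qquad\text{and}\qquad\Disc(x,y)\le\Delta .
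\end{equation}
All constants below are independent of $\eps$, $n$, $y$ and the law of $x$. Let $\mu=\sum_{i\le n}\delta_{x_i}$, and let $\E_j$ denote conditional expectation given $x_1,\dots,x_j$. The numbers
\[
w_\ell=\frac1N\sum_{j=0}^{n-1}\E\|(\mu-\E_j\mu)_\ell\|^2
\]
measure the uncertainty that remains while the points are revealed. We have $w_0=0$ and $\|\mu-\E_j\mu\|_*\le2\Delta$. Thus \eqref{eq:sobolev} gives
\begin{equation}\label{eq:trivial}
\sum_{\ell\ge1}\ell^{-2s}w_\ell\le C\Delta^2 .
\end{equation}
The next proposition improves this bound at frequencies near $N^{1/D}$.

\begin{proposition}\label{prop:riesz}
Let $\Lambda^{-2}\le N^{1/D}\rho\le\Lambda^2$ and $\psi_\ell(\rho)=m_\ell(\rho)(1-m_\ell(\rho))^D$. Then
\[
\sum_{\ell\ge1}\ell^{-2s}\psi_\ell(\rho)^2w_\ell\le C\Delta\sqrt{N\rho/\Lambda}.
\]
\end{proposition}

\begin{proof}
Write $\Phi=\Phi_\rho$. For balls with radius in $I$ put
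\[
a_B=\Phi(1-\Phi)^D\one_B,\qquad v(B)=(\mu-\E\mu)(a_B).
\]
Then $|a_B|\le2^D$, and $a_B$ vanishes outside $S(B)=S_{(D+1)\rho}(B)$. By Lemma \ref{lem:average}, $|v(B)|\le2^{D+1}\Delta$.

\emph{Step 1: counting bounds.} Almost surely,
\begin{equation}\label{eq:counts}
\begin{gathered}
\mu(S(B))\le CN\rho,\qquad\Phi\mu\le\Lambda^CN,\\
\mu(S(B)\cap S(B'))\le\Lambda^CN\rho^{9/8}\quad\text{if }|r-r'|\ge\rho^{1/2}.
\end{gathered}
\end{equation}
Indeed, \eqref{eq:hyp} gives $\mu(S(B))\le CN\rho+2\Delta$, and $\Delta\le N\rho$ because $D\ge2$. Next, let $E^+$ be the $N^{-1/D}$-neighborhood of a set $E$. Integrating $\mu(B(\cdot,N^{-1/D}))\le\Lambda^3$ over $E^+$ gives $\mu(E)\le C\Lambda^3N\vol(E^+)$. This proves the second bound and, with Lemma \ref{lem:shells}, the third.

\emph{Step 2: a Riesz product.} Let $\theta=(c_1\Lambda/(N\rho))^{1/2}$, where $c_1>0$ is a small constant chosen in Step 3. Define
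\[
\xi_j(B)=\frac{n-j}N\bigl(a_B(x_{j+1})-\E_ja_B(x_{j+1})\bigr),\qquad R_j(B)=\prod_{i=0}^{j-1}\bigl(1+\theta\xi_i(B)\bigr).
\]
Since $\theta\to0$, the sequence $R_j(B)$ is a positive martingale of mean one. Given $x_1,\dots,x_j$, the remaining points are exchangeable and $v(B)$ is symmetric in them. Therefore
\[
\E_j\bigl(\xi_j(B)v(B)\bigr)=\frac1N\sum_{i>j}\operatorname{Cov}_j\bigl(a_B(x_i),v(B)\bigr)=\frac1N\Var_jv(B).
\]
Using $R_n=1+\theta\sum_{j<n}R_j\xi_j$ and $\E v=0$, we obtain
\begin{equation}\label{eq:pairing}
2^{D+1}\Delta\ge\E\int R_nv\dd\eta=\theta(\mathcal M+\mathcal R),
\end{equation}
where
\[
\mathcal M=\frac1N\sum_{j<n}\E\int\Var_jv\dd\eta=\sum_{\ell\ge1}[b_\ell^2]_I\,\psi_\ell(\rho)^2w_\ell,
\qquad
\mathcal R=\sum_{j<n}\E\int(R_j-1)\xi_jv\dd\eta .
\]
It now suffices to show that $|\mathcal R|\le C\Delta\sqrt{N\rho/\Lambda}$.

\emph{Step 3: decorrelation.} Exchangeability gives $(n-j)\E_j\one_E(x_{j+1})\le\E_j\mu(E)$ for every set $E$. Hence
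\[
\bigl|\E_j\bigl(\xi_j(B)\xi_j(B')\bigr)\bigr|\le\frac CN\E_j\mu\bigl(S(B)\cap S(B')\bigr)+\frac C{N^2}\E_j\mu(S(B))\,\E_j\mu(S(B')).
\]
By \eqref{eq:counts}, this is always at most $C\rho$, and it is at most $\Lambda^C\rho^{9/8}$ if $|r-r'|\ge\rho^{1/2}$. We iterate the identity
\[
\E_j\bigl(R_{j+1}(B)R_{j+1}(B')\bigr)=R_j(B)R_j(B')\bigl(1+\theta^2\E_j(\xi_j(B)\xi_j(B'))\bigr).
\]
If $c_1$ is so small that $e^{Cc_1\Lambda}\le\rho^{-1/4}$, we get
\begin{equation}\label{eq:decor}
\E\bigl((R_j(B)-1)(R_j(B')-1)\bigr)\le
\begin{cases}
\rho^{-1/4}&\text{for all }B,B',\\
\Lambda^C\rho^{1/8}&\text{if }|r-r'|\ge\rho^{1/2}.
\end{cases}
\end{equation}
Let $u_B=\rho^{-s}(1-\Phi)^D\one_B$. By \eqref{eq:bbound} and Lemma \ref{lem:average}, these functions satisfy the hypothesis of Lemma \ref{lem:gram}. Define operators on $L^2(\Omega)$ by
\[
T_jf=\int(R_j(B)-1)\langle f,u_B\rangle u_B\dd\eta(B).
\]
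Their Hilbert--Schmidt norms satisfy
\[
\|T_j\|_{\mathrm{HS}}^2=\iint(R_j(B)-1)(R_j(B')-1)\langle u_B,u_{B'}\rangle^2\dd\eta(B)\dd\eta(B').
\]
The pairs of radii with $|r-r'|<\rho^{1/2}$ have measure $O(\rho^{1/2})$. So \eqref{eq:decor} and Lemma \ref{lem:gram} give
\begin{equation}\label{eq:HS}
\E\|T_j\|_{\mathrm{HS}}^2\le\Lambda^C\rho^{-D+1/8}.
\end{equation}

\emph{Step 4: the remainder.} Put
\[
F=\rho^s\Phi(\mu-\E\mu),\qquad\zeta_j=\frac{n-j}N\rho^s\bigl(\Phi\delta_{x_{j+1}}-\E_j\Phi\delta_{x_{j+1}}\bigr).
\]
Then $v(B)=\langle F,u_B\rangle$ and $\xi_j(B)=\langle\zeta_j,u_B\rangle$, so $\mathcal R=\E\langle F,\sum_jT_j\zeta_j\rangle$. Lemma \ref{lem:average} gives $\|F\|\le C\Delta$. Since $T_j$ depends only on $x_1,\dots,x_j$, the vectors $T_j\zeta_j$ are martingale differences. Thus
\[
\mathcal R^2\le C\Delta^2\sum_{j<n}\E\|T_j\zeta_j\|^2 .
\]
For $f\in L^2(\Omega)$, Jensen's inequality and \eqref{eq:counts} give
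\[
\sum_i\langle f,\Phi\delta_{x_i}\rangle^2\le\sum_i\Phi(f^2)(x_i)=\int f^2\,\Phi\mu\le\Lambda^CN\|f\|^2 .
\]
It follows that
\[
\E_j\|T_j\zeta_j\|^2\le\frac{\rho^{2s}}N\E_j\sum_i\|T_j\Phi\delta_{x_i}\|^2\le\Lambda^C\rho^{D+1}\|T_j\|_{\mathrm{HS}}^2 .
\]
By \eqref{eq:HS}, $\mathcal R^2\le\Delta^2\Lambda^CN\rho^{9/8}\le\Delta^2N\rho/\Lambda$ for large $N$.
\end{proof}

We deduce that a typical point can be predicted to within about $\eps^2N^{-1/D}$, in the sense that it is this close to a list of $n$ guesses. Given $x_1,\dots,x_j$, let $x^{(j)}$ be a conditionally independent copy of the whole configuration $x$.

\begin{proposition}\label{prop:predict}
Let $1\le\tau\le\eps^{-2}$ and $\rho=\tau\eps^2N^{-1/D}$. Let $\pi_j$ be the probability that $x_{j+1}$ is at distance at least $4\rho$ from every point of $x^{(j)}$. Then
\[
\frac1N\sum_{j<n}\pi_j\le C\tau^{-1/4}.
\]
\end{proposition}

\begin{proof}
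Let $\rho_i=2^i\rho$, and choose $k$ with $\Lambda\le2^k<2\Lambda$. For every $\ell\ge1$,
\[
m_\ell(\rho)^4\le C\sum_{i=0}^k(\rho_i\ell)^{-2s}\psi_\ell(\rho_i)^2+C(\rho_k\ell)^{-2s}.
\]
This follows from Lemma \ref{lem:average}. If $\rho\ell\ge c_0$, use the term $i=0$. If $\rho_k\ell\le c_0$, use the last term. Otherwise use an index with $c_0/2\le\rho_i\ell\le c_0$.

Since $\Delta^2=N\rho\Lambda/\tau$, Proposition \ref{prop:riesz} and \eqref{eq:trivial} now give
\[
\sum_\ell m_\ell(\rho)^4w_\ell\le C\sum_{i=0}^k\rho_i^{-D-1}N\sqrt{\frac{\rho\rho_i}\tau}+C\rho_k^{-D-1}\frac{N\rho\Lambda}\tau\le\frac{CN\rho^{-D}}{\sqrt\tau}.
\]
Let $\mu^{(j)}$ be the counting measure of $x^{(j)}$. The left side equals
\[
\frac1{2N}\sum_{j<n}\E\|\Phi_\rho^2(\mu-\mu^{(j)})\|^2 .
\]
Each $\Phi_\rho^2\delta_z$ is a probability density supported in $B(z,2\rho)$, so $\|\Phi_\rho^2\delta_z\|^2\ge c\rho^{-D}$. Call $x_i$ far if it is at distance at least $4\rho$ from $x^{(j)}$. On the $2\rho$-neighborhood of the far points, $\Phi_\rho^2\mu^{(j)}=0$ and $(\Phi_\rho^2\mu)^2\ge\sum_i(\Phi_\rho^2\delta_{x_i})^2$. The expected number of far points is $(n-j)\pi_j$, so
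\[
\E\|\Phi_\rho^2(\mu-\mu^{(j)})\|^2\ge c\rho^{-D}(n-j)\pi_j .
\]
Thus $\sum_j(n-j)\pi_j\le CN^2\tau^{-1/2}$. To conclude, use $\pi_j\le1$ for the indices with $n-j\le N\tau^{-1/4}$, and this inequality for the others.
\end{proof}

\section{The volume below Beck's bound. Proof of Theorem \ref{th:below}}\label{sec:below}

We first check that sparseness can be arranged at little cost.

\begin{lemma}\label{lem:sparse}
If $N$ is large, every $N$-point configuration with $\Disc\le\BN$ becomes sparse after deleting a suitable set of $\lceil N/\Lambda\rceil$ points.
\end{lemma}

\begin{proof}
Let $\mu$ be its counting measure and $\rho=4N^{-1/D}$. By Lemma \ref{lem:average},
\[
\|\Phi_\rho\mu\|^2=N^2+\|\Phi_\rho(\mu-N\vol)\|^2\le CN^2\Lambda .
\]
Each ordered pair with $\dist(x_i,x_j)<\rho/2$ contributes $\langle\Phi_\rho\delta_{x_i},\Phi_\rho\delta_{x_j}\rangle\ge cN$ to the left side. So there are at most $CN\Lambda$ such pairs. Hence at most $CN/\Lambda^2$ points $x_i$ satisfy $\mu(B(x_i,2N^{-1/D}))>\Lambda^3$, and deleting them leaves a sparse configuration.
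\end{proof}

\begin{proof}[Proof of Theorem \ref{th:below}]
By the lower bound in \eqref{eq:beck}, the volume vanishes unless $\eps\ge c\Lambda^{-1/2}$. After enlarging $C$, we may therefore assume that $N$ is large and $\Lambda^{-1}\le\eps\le1$. Let $n=N-\lceil N/\Lambda\rceil$. For $y\in\Omega^{N-n}$, let $G_y$ be the set of $x\in\Omega^n$ that satisfy \eqref{eq:hyp}. By Lemma \ref{lem:sparse},
\begin{equation}\label{eq:slices}
\VN(\eps\BN)\le2^N\sup_y\vol^{\otimes n}(G_y).
\end{equation}
Suppose that $G_y$ has positive volume, and let $x$ be uniform on it. Then $x$ is exchangeable. If $f_j$ is the conditional density of $x_{j+1}$ given $x_1,\dots,x_j$, then
\begin{equation}\label{eq:chain}
-\log\vol^{\otimes n}(G_y)=\sum_{j<n}\E\log f_j(x_{j+1}).
\end{equation}

We claim that, for every $\tau\ge1$,
\begin{equation}\label{eq:tail}
\frac1N\sum_{j<n}\Prob\bigl(f_j(x_{j+1})\le M_\tau\bigr)\le C\tau^{-1/4},\qquad M_\tau=\tau^{-D-1}\eps^{-2D}.
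\end{equation}
If $\tau>\eps^{-2}$, each probability is at most $M_\tau\le1/\tau$. Otherwise take $\rho$ as in Proposition \ref{prop:predict}. The $4\rho$-neighborhood of $x^{(j)}$ has volume at most $C\tau^D\eps^{2D}$. Given $x_1,\dots,x_j$ and $x^{(j)}$, the point $x_{j+1}$ still has density $f_j$. Therefore
\[
\Prob\bigl(f_j(x_{j+1})\le M_\tau\bigr)\le\pi_j+CM_\tau\tau^D\eps^{2D}=\pi_j+C/\tau,
\]
and \eqref{eq:tail} follows from Proposition \ref{prop:predict}.

Integrating \eqref{eq:tail} against $(D+1)\dd\tau/\tau$ gives
\[
\sum_{j<n}\E\log_+\frac{\eps^{-2D}}{f_j(x_{j+1})}\le CN .
\]
By \eqref{eq:chain}, $\vol^{\otimes n}(G_y)\le e^{CN}\eps^{2Dn}$. Finally, $\eps^{-2D(N-n)}\le\Lambda^{2D\lceil N/\Lambda\rceil}\le e^{CN}$, so \eqref{eq:slices} proves the theorem.
\end{proof}

\begin{remark}\label{rem:sharp}
Let $N$ be large and $\eps\le1$. Suppose that some configuration $\mu$ with mutual distances at least $c_2N^{-1/D}$ has discrepancy at most $\Delta=\eps\BN$. Then $\VN(2\Delta)\ge(c\eps)^{2DN}$, with $c$ depending on $c_2$. In this sense the exponent in Theorem \ref{th:below} is the right one.

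Indeed, move each point independently and uniformly within distance $\rho=c_3\eps^2N^{-1/D}$, with $c_3$ small. The mean measure is $\Phi_\rho\mu$, and $\|\Phi_\rho\mu-N\vol\|_*\le\Delta$. At most $CN\rho+2\Delta$ points can cross the boundary of a given ball. By Hoeffding's inequality and \eqref{eq:bracket}, the new configuration has discrepancy at most $2\Delta$ with probability at least $1/2$. Hence $\VN(2\Delta)\ge\frac12N!\,b_0(\rho)^N$.
\end{remark}

\begin{proof}[Proof of Corollary \ref{cor:entropy}]
Let $U=\BN/(C\Disc)$, with $C$ from Theorem \ref{th:below}. Then $\vol^{\otimes N}\{U\ge u\}\le u^{-2DN}$, and $U\le C'\sqrt{\log N}$ by \eqref{eq:beck}. Hence $\int U^{2DN}\le e^{C''N}$. By \eqref{eq:DV}, $2DN\,\E\log U\le\mathcal H(\mathcal X)+C''N$. Now use $\E\Disc\ge\exp\E\log\Disc$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:others}]
By Theorem \ref{th:below}, it suffices to bound both densities by $e^{O(N)}$. Put
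\[
\Pi=\prod_{i<j}\frac{|x_i-x_j|^2}4,\qquad G_N=\prod_{j=0}^N\binom Nj .
\]
The spherical ensemble has density $N^NG_{N-1}\Pi/N!$. So \eqref{eq:hadamard} gives $\max\Pi\le G_{N-1}^{-1}\le e^N\int\Pi$. Let $\Pi_1=\Pi/\max\Pi$. Then $\int\Pi_1^{b/2}\ge e^{-N\max(1,b/2)}$, by monotonicity if $b\le2$ and by Jensen's inequality if $b\ge2$. This bounds the density of the gas.

For the zeros, the change of variables from coefficients to roots \cite{BBL} gives the density
\[
\frac{\Pi}{G_N}\biggl((N+1)\int_{\mathbb S^2}\prod_{i=1}^N\frac{|x-x_i|^2}4\dd x\biggr)^{-N-1}.
\]
The integral is at least $e^{-N}$ by Jensen's inequality. Stirling's formula gives $\log G_N=\frac12N^2-\frac12N\log N+O(N)$. Together with $\Pi\le G_{N-1}^{-1}$, this shows that the density is at most $e^{O(N)}$.
\end{proof}

\section{The volume above Beck's bound. Proof of Theorem \ref{th:above}}\label{sec:above}

For large real $L$ put
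\[
\sigma_L^2=\frac{\omega_*J}{\pi L},\qquad\eps_L=\sigma_L\sqrt{2\log L},
\]
and define $L$ by $\eps_L=\Delta/\sqrt N$. Then
\[
L\sim\frac{2\omega_*J}\pi\,\frac N{\Delta^2}\log\frac N{\Delta^2},\qquad L\to\infty,\qquad L^D=o(N).
\]
We have to prove that $-\log\VN(\Delta)\sim\frac12\gamma_\Omega JL^D$.

The cheapest way to achieve discrepancy $\Delta$ will be to shrink the fluctuations in $H_\ell$ by the factor
\[
p_\ell=p(\ell/L),\qquad p(x)^2=\frac{x^{D+1}}{1+x^{D+1}}.
\]
Note that $1/p-p=p\,x^{-D-1}$, and that
\[
\int_0^\infty\frac{p^2}{x^2}\dd x=\int_0^\infty(1-p^2)x^{D-1}\dd x=J .
\]
Riemann sums and an integration by parts give
\begin{equation}\label{eq:sums}
\sum_{\ell\ge1}d_\ell(1-p_\ell^2)\sim D\gamma_\Omega JL^D,\qquad-\sum_{\ell\ge1}d_\ell\log p_\ell^2\sim(D+1)\gamma_\Omega JL^D .
\end{equation}

We write white noise as $W=\sum_{\ell\ge0}W_\ell$, with independent standard Gaussian vectors $W_\ell\in H_\ell$. Thus $W^0=\sum_{\ell\ge1}W_\ell$. To compare it with points, we partition $\Omega$ into $k=\lceil L^D(N/L^D)^{1/10}\rceil$ cells $Q$ of volume $1/k$ and diameter at most $Ck^{-1/D}$; see \cite{GL}. With $M=N/k$,
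\begin{equation}\label{eq:cells}
M\to\infty,\qquad k/L^D\to\infty,\qquad kM^{-1/5}=o(L^D),\qquad k\ge N^{1/10}.
\end{equation}

\subsection{The upper bound for the volume}

Fix $A>1$, and let $\sum'$ denote summation over $L/A\le\ell\le AL$. Let $H'$ be the sum of the corresponding spaces $H_\ell$. For $g=\sum'g_\ell\in H'$ put
\[
h_g={\sum}'(1/p_\ell-p_\ell)g_\ell .
\]

\begin{lemma}\label{lem:width}
Let $\mathcal K$ be the set of signed measures with $\nu(\Omega)=0$ and $\|\nu\|_*\le1$. If $g$ is a standard Gaussian vector in $H'$, then
\[
\E\sup_{\nu\in\mathcal K}\nu(h_g)\le(1+o(1))\frac{D\gamma_\Omega JL^D}{\eps_L}.
\]
\end{lemma}

\begin{proof}
\emph{Step 1: a field indexed by balls.} Write $\tilde\chi(x)=-\int_{\mathbb R}\chi(t)\sin(xt)\dd t$. There is an odd $\chi\in C_c^\infty(\mathbb R)$, orthogonal to the polynomials of degree less than $2D$, with
\begin{equation}\label{eq:chi}
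x\tilde\chi(x)>p(x)\ \text{ on }[1/A,A],\qquad\int_{\mathbb R}\chi^2=\frac1\pi\int_0^\infty\tilde\chi^2<\frac J\pi .
\end{equation}
To see this, first choose $\tilde\chi\in C_c^\infty(0,\infty)$ satisfying these strict inequalities. The corresponding $\chi$ is the derivative of order $2D$ of an odd Schwartz function, and we multiply that function by a wide even cutoff.

Let $g$ be the component in $H'$ of a white noise $W$. For $r\in I$ define
\[
G(B)=W\bigl(\chi(L(\dist(\cdot,z)-r))\bigr)=\sum_\ell a_\ell(r)W_\ell(z),
\]
where $a_\ell(r)=-\int\chi'(t)\,b_\ell(r+t/L)\dd t$. Its variance $\sigma(r)^2$ satisfies $c/L\le\sigma(r)^2\le\sigma_L^2$. By \eqref{eq:derivatives} and Taylor's formula, $L^s|a_\ell(r)|\le C(1+\ell/L)^{-s}$. Let $\varrho(B,B')$ be the correlation of $G(B)$ and $G(B')$. Lemmas \ref{lem:gram} and \ref{lem:shells} give
\begin{equation}\label{eq:corr}
\iint\varrho^2\dd z\dd z'\le CL^{-D},\qquad|\varrho|\le C(L|r-r'|)^{-1/4}.
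\end{equation}

\emph{Step 2: a positive weight.} Fix $0<\delta<1/2$ and let $\theta=\sqrt{2(1-2\delta)\log L}$. Let $\Psi(\theta)$ be the probability that a standard Gaussian exceeds $\theta$, and set $\phi(t)=\one_{t>\theta}/\Psi(\theta)$. Denote by $\hat\phi_j$ the coefficients of $\phi$ in the orthonormal Hermite basis. Then $\hat\phi_0=1$ and $\hat\phi_1\ge\theta$. Write $\phi(t)=1+\hat\phi_1t+\phi_2(t)$ and $Y(B)=\phi_2(G(B)/\sigma(r))$. We have
\[
\bigl|\E\bigl(Y(B)Y(B')\bigr)\bigr|\le|\varrho|\,\Theta(|\varrho|),\qquad\Theta(t)=\sum_{j\ge2}\hat\phi_j^2t^{j-1}.
\]
Here $\Theta(1)\le1/\Psi(\theta)\le C\theta L^{1-2\delta}$. For standard Gaussians $X,X'$ with correlation $t_0=\theta^{-2}$,
\[
\sum_{j\ge0}\hat\phi_j^2t_0^j=\E\bigl(\phi(X)\phi(X')\bigr)\le\frac{\Prob(X+X'>2\theta)}{\Psi(\theta)^2}\le C\theta^2e^{\theta^2-\theta^2/(1+t_0)}\le C\theta^2 .
\]
Hence $\Theta(t)\le C\theta^6t$ for $t\le t_0$.

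Let $\rho=1/(L\log L)$. For $\nu\in\mathcal K$ put $v(B)=(\Phi_\rho\nu)(B)$, so that $|v|\le1$ and $\int v\dd z=0$. We have $v(B)=\langle F,u_B\rangle$, where
\[
F=\sum_\ell(1+\ell)^{-s}\nu_\ell,\qquad u_B=\sum_\ell(1+\ell)^sm_\ell(\rho)b_\ell(r)Z_\ell(z,\cdot).
\]
By \eqref{eq:sobolev}, $\|F\|\le C$. Multiply the expansion of $\phi(G/\sigma)$ by $\sigma v$ and integrate. Since $\phi\ge0$,
\begin{equation}\label{eq:weight}
\hat\phi_1\sup_{\nu\in\mathcal K}\int Gv\dd\eta\le\sigma_L\int\phi(G/\sigma)\dd\eta+C\Bigl\|\int\sigma Yu_B\dd\eta\Bigr\| .
\end{equation}
The first term on the right has mean $\sigma_L$. For the second, Lemma \ref{lem:gram}, \eqref{eq:corr} and the Cauchy--Schwarz inequality give
\[
\iint|\varrho|\,|\langle u_B,u_{B'}\rangle|\dd z\dd z'\le C(\log L)^{D/2}.
\]
We split the pairs of radii according to whether $|r-r'|\le L^{-1+\delta}$, and obtain
\[
\E\Bigl\|\int\sigma Yu_B\dd\eta\Bigr\|^2\le C\sigma_L^2(\log L)^{D/2}\bigl(\theta L^{-\delta}+\theta^6L^{-\delta/4}\bigr)=o(\sigma_L^2).
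\]
Thus \eqref{eq:weight} yields
\begin{equation}\label{eq:width}
\E\sup_{\nu\in\mathcal K}\sum_\ell m_\ell(\rho)[a_\ell b_\ell]_I\langle W_\ell,\nu_\ell\rangle\le(1+o(1))\frac{\sigma_L}\theta=\frac{(1+o(1))\sigma_L^2}{\eps_L\sqrt{1-2\delta}}.
\end{equation}

\emph{Step 3: comparison of coefficients.} Let $x=\ell/L\in[1/A,A]$. Since $\chi'$ is even, \eqref{eq:darboux} and \eqref{eq:chi} give, for large $L$,
\[
m_\ell(\rho)[a_\ell b_\ell]_I=\bigl(x\tilde\chi(x)+o(1)\bigr)\frac{[\omega]_I}{\pi\ell^2d_\ell}\ge\frac{[\omega]_I}{\pi\gamma_\Omega DL^{D+1}}\Bigl(\frac1{p_\ell}-p_\ell\Bigr).
\]
By conditional Jensen, deleting the other frequencies does not increase the left side of \eqref{eq:width}. Neither does decreasing the remaining positive coefficients, because the expectation is convex and even in each of them. Therefore
\[
\E\sup_{\nu\in\mathcal K}\nu(h_g)\le\frac{1+o(1)}{\sqrt{1-2\delta}}\,\frac{\omega_*}{[\omega]_I}\,\frac{D\gamma_\Omega JL^D}{\eps_L}.
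\]
Finally, $\delta$ can be arbitrarily small, and $I$ can be chosen with $[\omega]_I$ arbitrarily close to $\omega_*$.
\end{proof}

Next we couple $W$ with a Poisson process $\mu$ of intensity $N$. The variables $X_Q=\sqrt k\,W(Q)$ are independent standard Gaussians. Let $N_Q$ be the Poisson variable of mean $M$ obtained from $X_Q$ by the quantile transform, and place $N_Q$ independent uniform points in $Q$. Let $P_0$ be the joint law of $(W,\mu)$, and put $\nu=(\mu-N\vol)/\sqrt N$.

\begin{lemma}\label{lem:coupling}
Let $g$ be a standard Gaussian vector in $H'$. For every fixed $t>0$,
\[
\E_g\log\E_{P_0}e^{t(W-\nu)(h_g)}\le o(L^D).
\]
\end{lemma}

\begin{proof}
Let $h_Q$ be the mean of $h=h_g$ over $Q$, and let $h'=h-\sum_Qh_Q\one_Q$. The $h_Q$ are centered Gaussians of variance $O(L^D)$. By \eqref{eq:phi} and \eqref{eq:cells}, $h'(x)$ is a centered Gaussian of variance $o(L^D)$, uniformly in $x$. With $E_Q=X_Q-(N_Q-M)/\sqrt M$,
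\[
(W-\nu)(h)=k^{-1/2}\sum_Qh_QE_Q+W(h')-\nu(h').
\]
By H\"older's inequality we may treat the three terms separately, with $3t$ in place of $t$. The second contributes $\frac92t^2\E\|h'\|^2=o(L^D)$. By the Poisson exponential formula, the third contributes $N\int(\E e^{-3th'(x)/\sqrt N}-1)\dd x=o(L^D)$.

The $E_Q$ are independent, identically distributed and centered. As $M\to\infty$ they tend to $0$ in probability, while each exponential moment stays bounded. So $\psi(u)=\log\E e^{uE_Q}$ satisfies $\psi(u)\le o(1)u^2$ uniformly for $|u|\le1$. The Cauchy--Schwarz inequality gives $\psi(u)\le2e^{2|u|}$ for all $u$. Since $3th_Q/\sqrt k$ has variance $O(L^D/k)=o(1)$, we get $\E\psi(3th_Q/\sqrt k)=o(L^D/k)$. Summing over the cells completes the proof.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem \ref{th:above}]
We may assume $\VN(\Delta)>0$. With probability at least $c$, the Poisson process has between $N$ and $N+\sqrt N$ points. By Hoeffding's inequality and \eqref{eq:bracket}, the points beyond the first $N$ then have discrepancy at most $CN^{1/4}\sqrt{\log N}\le C\BN$ with probability at least $1/2$. Hence the event
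\[
\mathcal G=\bigl\{\|\nu-\nu(\Omega)\vol\|_*\le(\Delta+C\BN)/\sqrt N\bigr\}
\]
satisfies $\mathcal E\coloneqq-\log P_0(\mathcal G)\le-\log\VN(\Delta)+C$.

From now on let $(W,\mu)$ have law $P_0(\cdot\mid\mathcal G)$. Choose an orthonormal basis of $H'$ consisting of eigenfunctions. Let $Y_i$ be the corresponding coordinates of $W$, and write $p_i=p_\ell$ when the $i$th basis vector lies in $H_\ell$. If $\gamma$ is the standard Gaussian measure on $H'$, then $\Ent(Y\mid\gamma)\le\mathcal E$.

Talagrand's transportation inequality \cite{Tal96} couples any random vector $V$ with a standard Gaussian $g^0$ so that $\frac12\E|V-g^0|^2\le\Ent(V\mid\gamma)$. For $V_i=Y_i/p_i$ this reads
\[
\frac12\sum_i\E(Y_i/p_i-g_i^0)^2\le\Ent(Y\mid\gamma)+\sum_i\Bigl(\log p_i+\frac{p_i^{-2}-1}2\E Y_i^2\Bigr).
\]
We expand the square and use $Y_i^2\ge2p_iY_ig_i^0-p_i^2(g_i^0)^2$. This gives
\begin{equation}\label{eq:transport}
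\mathcal E\ge\frac12{\sum}'d_\ell(1-p_\ell^2-\log p_\ell^2)-\E W(h_{g^0}).
\end{equation}

Fix $0<\delta<1$ and $t>0$. Let $g=\sqrt{1-\delta}\,g^0+\sqrt\delta\,g^1$, where $g^1$ is a standard Gaussian independent of everything else. The mutual information between $g$ and $(W,\mu)$ is at most that between $g$ and $g^0$, which is $\frac12\dim H'\log(1/\delta)$. So the conditional law of $(W,\mu)$ given $g$ has mean entropy at most $\mathcal E+CL^D\log(1/\delta)$ relative to $P_0$. We apply \eqref{eq:DV} conditionally on $g$, and then Lemma \ref{lem:coupling}:
\[
\sqrt{1-\delta}\;\E W(h_{g^0})=\E W(h_g)\le\E\nu(h_g)+\frac{\mathcal E+CL^D\log(1/\delta)+o(L^D)}t .
\]
Since $h_g$ has integral zero and $\BN=o(\Delta)$, Lemma \ref{lem:width} gives $\E\nu(h_g)\le(1+o(1))D\gamma_\Omega JL^D$. We insert these bounds in \eqref{eq:transport} and solve for $\mathcal E$. Then we let $N\to\infty$, $t\to\infty$, $\delta\to0$ and $A\to\infty$, in this order. By \eqref{eq:sums},
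\[
\liminf\frac{-\log\VN(\Delta)}{L^D}\ge\Bigl(\frac{2D+1}2-D\Bigr)\gamma_\Omega J=\frac{\gamma_\Omega J}2 .\qedhere
\]
\end{proof}

\subsection{The lower bound for the volume}

We use two classical inequalities. \v Sid\'ak's inequality \cite{Sidak} states that $\Prob(|X_i|\le t_i\text{ for all }i)\ge\prod_i\Prob(|X_i|\le t_i)$ for a countable centered Gaussian family. Anderson's inequality \cite{Anderson} implies that $\Prob(X+X'\in E)\le\Prob(X\in E)$ when $X,X'$ are independent centered Gaussian processes and $E$ is closed, convex and symmetric.

Fix $\delta>0$. Let $E$ be the set of functions $X$, defined on balls and cells, such that
\[
\sup_B|X(B)|\le(1+2\delta)\eps_L,\qquad\max_Q|X(Q)|\le M^{1/10}k^{-1/2}.
\]

\begin{lemma}\label{lem:gauss}
We have $\Prob(W^0\in E)\ge\exp\bigl(-(\frac12\gamma_\Omega J+o(1))L^D\bigr)$.
\end{lemma}

\begin{proof}
Let $X=\sum_{\ell\ge1}p_\ell W_\ell$. By \eqref{eq:bbound}, $\Var X(B)=\sum_\ell p_\ell^2d_\ell b_\ell(r)^2\le C/L$ for all $r$, and the frequencies outside $[L/A,AL]$ contribute at most $C/(AL)$. For the other frequencies we use \eqref{eq:darboux}. Summation by parts shows that the oscillating part of their contribution is $O_A(L^{-2}/\sin r)$. Since $A$ is arbitrary, we get, uniformly,
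\begin{equation}\label{eq:variance}
\Var X(B)\le(1+o(1))\sigma_L^2\qquad\text{if }\min(r,\pi-r)\ge\frac{\log L}L .
\end{equation}

Let $\rho_j=2^{-j}/(L\log L)$. Let $\mathcal A_j$ consist of the $O(\rho_j^{-D-1})$ balls whose centers lie in a maximal $\rho_j$-separated set and whose radii lie in $\rho_j\mathbb Z\cap[0,\pi]$. For $j\ge1$, link each $B\in\mathcal A_j$ to some $B'\in\mathcal A_{j-1}$ with $\vol(B\triangle B')\le C\rho_j$. This volume bounds the variance of $X(B)-X(B')$. We impose three families of conditions.
\begin{itemize}
\item $|X(B)|\le(1+\delta)\eps_L$ for $B\in\mathcal A_0$. For the balls covered by \eqref{eq:variance}, this fails with probability at most $L^{-1-\delta}$. For each of the other $O(L^D\log^{D+2}L)$ balls, it fails with probability at most $L^{-c}$.
\item $|X(B)-X(B')|\le C_1\sqrt{\rho_j\log(1/\rho_j)}$ for every link at every level $j$. If $C_1$ is large, the failure probabilities sum to at most $1/2$.
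\item $|X(Q)|\le M^{1/10}k^{-1/2}$ for every cell. Each of these fails with probability at most $2\exp(-M^{1/5}/2)$.
\end{itemize}
The failure probabilities sum to $o(L^D)$. Moreover $\sum_j\sqrt{\rho_j\log(1/\rho_j)}=o(\eps_L)$, so by continuity the conditions imply $X\in E$. \v Sid\'ak's inequality gives $\Prob(X\in E)\ge e^{-o(L^D)}$.

Since $\sum_\ell d_\ell(1-p_\ell^2)<\infty$, the laws of $X$ and $W^0$ are equivalent, and
\[
\Prob(W^0\in E)=\E\bigl(\one_{X\in E}\,e^{\Sigma}\bigr),\qquad\Sigma=\frac12\sum_{\ell\ge1}\bigl(d_\ell\log p_\ell^2+(1-p_\ell^2)\|W_\ell\|^2\bigr).
\]
By \eqref{eq:sums}, $\E\Sigma\sim-\frac12\gamma_\Omega JL^D$. A standard Gaussian $g$ satisfies $\E e^{-u(g^2-1)}\le e^{u^2}$ for $u\ge0$. Hence $\Prob(\Sigma\le\E\Sigma-\delta'L^D)\le\exp(-c\delta'^2L^D)$ for each fixed $\delta'>0$. This is negligible compared with $\Prob(X\in E)$, and the lemma follows.
\end{proof}

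\begin{proof}[Proof of the lower bound in Theorem \ref{th:above}]
Let $\lambda_Q$ be the uniform probability measure on $Q$, and let $\overline W=\sum_QW^0(Q)\lambda_Q$. Then $W^0-\overline W$ is independent of $\overline W$. By Anderson's inequality, $\Prob(\overline W\in E)\ge\Prob(W^0\in E)$.

Put $y_Q=M+\sqrt N\,W^0(Q)$ and $\bar\mu=\sum_Qy_Q\lambda_Q$. Then $\sum_Qy_Q=N$. Call $y$ \emph{good} if $\overline W\in E$, that is, if
\[
\|\bar\mu-N\vol\|_*\le(1+2\delta)\Delta,\qquad\max_Q|y_Q-M|\le M^{3/5}.
\]

We turn a good $y$ into a configuration. Join two cells if their closures meet. This graph is connected and has bounded degree. The vectors $e_Q-e_{Q'}$, where $QQ'$ runs over the edges of a spanning tree, form a basis of the lattice of integer vectors with sum zero. Fix an integer vector $y^0$ with sum $N$, expand $y-y^0$ in this basis, and round each coefficient to an adjacent integer, independently and without bias. We obtain an integer vector $\mathbf n$ with sum $N$ and $|n_Q-y_Q|\le C$. Place $n_Q$ independent uniform points in each cell $Q$, and let $\mu$ be the counting measure.

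For a fixed ball $B$, the quantity $\sum_Q(n_Q-y_Q)\lambda_Q(B)$ is a sum of $O(k^{1-1/D})$ independent centered terms bounded by $1$, one for each edge near $\partial B$. Given $\mathbf n$, the quantity $\mu(B)-\sum_Qn_Q\lambda_Q(B)$ is a sum of $O(Nk^{-1/D})$ such terms. By Hoeffding's inequality, \eqref{eq:bracket} and \eqref{eq:cells}, with probability at least $1/2$,
\[
\|\mu-\bar\mu\|_*\le C\sqrt{Nk^{-1/D}\log k}=o\bigl(\sqrt{NL^{-1}\log L}\bigr)=o(\Delta).
\]
On this event $\Disc\le(1+3\delta)\Delta$.

It remains to compare this construction with independent uniform points. Let $\dd y$ be Lebesgue measure in all coordinates but one. The probability $T(y,\mathbf n)$ of rounding $y$ to $\mathbf n$ is a product of tent functions in the lattice coordinates, so $\int T(y,\mathbf n)\dd y=1$. The density of $y$ and the multinomial probability of $\mathbf n$ are
\[
f(y)=\sqrt{2\pi N}\prod_Q\frac{e^{-(y_Q-M)^2/(2M)}}{\sqrt{2\pi M}},\qquad
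P(\mathbf n)=\frac{N!\,e^N}{N^N}\prod_Q\frac{e^{-M}M^{n_Q}}{n_Q!}.
\]
If $y$ is good and $T(y,\mathbf n)>0$, Stirling's formula gives $P(\mathbf n)\ge\exp(-CkM^{-1/5})f(y)$. By \eqref{eq:cells},
\[
P(\mathbf n)\ge e^{-o(L^D)}\int_{y\text{ good}}T(y,\mathbf n)f(y)\dd y .
\]
Given their cell counts, independent uniform points are distributed as in our construction. Summing over $\mathbf n$ and using Lemma \ref{lem:gauss}, we get
\[
\VN((1+3\delta)\Delta)\ge\tfrac12e^{-o(L^D)}\,\Prob(\overline W\in E)\ge\exp\bigl(-(\tfrac12\gamma_\Omega J+o(1))L^D\bigr).
\]
Replacing $\Delta$ by $\Delta/(1+3\delta)$ multiplies $L$ by $(1+3\delta)^2+o(1)$. Letting $\delta\to0$ completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:bridge}]
Balls are positivity sets of functions in $H_0\oplus H_1$, so they form a Vapnik--Chervonenkis class. By Dudley's central limit theorem \cite{Dudley}, for independent uniform points $\Disc/\sqrt N$ converges in law to $\sup_B|W^0(B)|$. This supremum is the norm of a nonzero centered Gaussian vector in a separable Banach space, so its distribution function is continuous and positive on $(0,\infty)$. For each $\eps$, choose $N$ so large that $\eps\sqrt N\ge\BN/\eps$ and that $\VN(\eps\sqrt N)$ is within a factor $2$ of its limit. Now apply Theorem \ref{th:above} with $\Delta=\eps\sqrt N$.
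\end{proof}

\end{document}
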